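# A Polynomial Time Test for the Local Completability of Rank Two Gram Matrices with Loop-Bipartite Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known entries of a symmetric matrix form a graph in which the known diagonal entries are loops. We call this graph *loop-bipartite* if its vertices without loops induce a bipartite graph. For loop-bipartite graphs we give a deterministic polynomial time algorithm which decides whether a generic positive semidefinite matrix of rank two is locally determined by its known entries. We also characterize the independent graphs in this class by a forest condition, and construct in polynomial time a realization with small integer coordinates which attains the generic rank.

The main step shows that replacing the coordinates in the completability matrix by suitable partially commuting matrices cannot increase its normalized rank. The proof applies Liouville's theorem to a generic fibre of the completability function. The algorithm also decides generic local completability in rank two for all patterns of rectangular matrices and of complex Hermitian positive semidefinite matrices. Real symmetric patterns with an odd cycle avoiding all looped vertices are not covered.

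## 1 Introduction

Suppose that some of the scalar products of $n$ vectors in the plane are known. When do they determine the others, at least locally? For generic vectors the answer depends only on which products are known. The corresponding question for distances is settled by Laman's theorem. Jackson, Jordán and Tanigawa [11] showed that the natural counting conditions for scalar products are insufficient, both for bipartite graphs and for planar graphs with one loop, and left the characterization open. We solve their problem for a class which contains all bipartite graphs, as well as the looped wheels which are their basic planar obstructions.

### 1.1 Local completability

Let $G=(V,E)$ be a graph on $n$ vertices with no parallel edges and at most one loop at each vertex. For $p:V\to\mathbb R^2$, the *completability matrix* $C(G,p)$ is the matrix of the linear forms

$$\langle p_v,\dot p_w\rangle+\langle p_w,\dot p_v\rangle\qquad (vw\in E)$$

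in the variables $\dot p$. We write $r(G)$ for its rank when the coordinates of $p$ are algebraically independent over $\mathbb Q$. The graph is *c-independent* if $r(G)=|E|$, and *locally completable* if $r(G)=2n-1$. The latter holds exactly when the entries indexed by $E$ locally determine a generic rank two Gram matrix [15].

Let $O$ be the set of looped vertices and put $L=V\setminus O$. We say that $G$ is *loop-bipartite* if $G[L]$ is bipartite. Edges which meet $O$ are unrestricted.

### 1.2 Previous work

Singer and Cucuringu [15] solved the rank one problem and gave a randomized test in every rank. Planar bipartite graphs are c-independent [11], and further sufficient conditions appear in [8, 12].

Bernstein [2] used tropical geometry to prove that a bipartite graph is c-independent if and only if it has an acyclic orientation without alternating closed trails. Cai, Lee and Yu [5] developed the tropical description of symmetric rank two matrices. These descriptions do not provide an efficient test. The existence of a deterministic polynomial time algorithm was left open, even for bipartite graphs, in [2] and by Brakensiek, Dhar, Gao, Gopi and Larson [4].

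Brakensiek, Chen, Dhar and Zhang [3] proposed an algorithm for bipartite graphs in every rank, which replaces scalars by blocks. Their proof of correctness assumes a maximality conjecture for matroids. The recent algorithm for three-dimensional rigidity [16] compares the rigidity matroid with a matroid over a skew field by means of a maximality theorem. We share with these papers the strategy of passing to a noncommutative relaxation, but prove its exactness directly. An earlier exactness result of this kind is the theorem of Iwata and Murota [10] on generic partitioned matrices with $2\times2$ blocks.

### 1.3 New results

**Theorem 1.** *There is a deterministic polynomial time algorithm which, given a loop-bipartite graph $G$, computes $r(G)$. It also finds integers $t_v\in\{1,\dots,2n\}$ such that $\operatorname{rank}C(G,p)=r(G)$ for $p_v=(1,t_v)$. In particular, c-independence and local completability in $\mathbb R^2$ are decidable in polynomial time for loop-bipartite graphs.*

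An *ordered colouring* of $G$ consists of a colouring of $V$ in which the looped vertices have distinct colours, and a linear order $\prec$ on $V$ in which the looped vertices come first. Adjacent vertices may share a colour. To form its *split graph*, delete the loops, add a vertex $v'$ for each $v\in L$, and replace each monochromatic edge $wv$ with $w\prec v$ by $wv'$.

**Theorem 2.** *A loop-bipartite graph is c-independent in $\mathbb R^2$ if and only if it has an ordered colouring whose split graph is a forest. When such an ordered colouring exists, it can be found in deterministic polynomial time.*

For a loopless bipartite graph and a single colour, the forest condition is Bernstein's condition. The use of several colours is related to the partition condition of [11, Lemma 33].

Section 3 proves the characterization in Theorem 2. Section 4 contains the main step, Theorem 7, on substituting matrices for coordinates. Section 5 combines it with an algorithm of Arvind, Chatterjee and Mukhopadhyay [1], and treats the rectangular and Hermitian models.

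## 2 Preliminaries

### 2.1 Labelled graphs

Multiplying a vector $p_v$ by a nonzero scalar only rescales rows and columns of $C(G,p)$. We may therefore take $p_v=(1,t_v)$, and we write $\dot p_v=(\alpha_v,a_v)$. A loop at $v$ gives the equation $\alpha_v=-t_va_v$.

Let $A$ be the set of non-loop edges. Let $M(G,t)$, or simply $M(t)$, be the matrix of the forms

$$m_{ij}=\alpha_i+\alpha_j+t_ia_j+a_it_j\qquad(ij\in A),\tag{1}$$

where $\alpha_v$ stands for $-t_va_v$ when $v\in O$. Then

$$\operatorname{rank}C(G,p)=|O|+\operatorname{rank}M(G,t).\tag{2}$$

A *labelled graph* is a pair $(G,g)$, where $g:O\to\mathbb R$ takes different values on any two distinct adjacent vertices. Let $\rho(G,g)$ be the maximum rank of $M(G,t)$ over all $t$ extending $g$. We call $(G,g)$ *independent* if $\rho(G,g)=|A|$.

If $i,j\in O$ then $m_{ij}=(t_i-t_j)(a_j-a_i)$. Hence a labelled graph with $L=\emptyset$ is independent if and only if $(V,A)$ is a forest.

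When $G$ is loop-bipartite, we fix a bipartition $(I,J)$ of $G[L]$ and orient $A$ so that the vertices of $I$ are sources and those of $J$ are sinks. The notation $e=ij$ will then mean that $i\in I\cup O$ is the tail and $j\in J\cup O$ is the head. We put

$$\ell_e=t_i-t_j.$$

With $t_v=g(v)$ fixed on $O$, this is a nonzero affine function of $(t_v)_{v\in L}$.

### 2.2 Partially commutative rank

Consider a matrix $M_0+\sum_{v\in I\cup J}t_vM_v$ with rational coefficient matrices. A *tensor substitution* turns it into

$$M_0\otimes1\otimes1+\sum_{i\in I}M_i\otimes T_i\otimes1+\sum_{j\in J}M_j\otimes1\otimes T_j,$$

where the $T_i$ are square matrices of one size and the $T_j$ are square matrices of another. The *pc-rank* is the largest order of a square submatrix which becomes invertible under some tensor substitution. Equivalently, it is the rank over the skew field of multipartite rational functions of Klep, Vinnikov and Volčič [14]. We use the case of two families of variables in the main theorem of [1].

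**Theorem 3** (Arvind, Chatterjee and Mukhopadhyay [1])**.** *The pc-rank of such a matrix can be computed in deterministic polynomial time.*

In general the pc-rank can exceed the ordinary generic rank, as it does for a generic skew-symmetric $3\times3$ matrix whose variables all lie in one family.

### 2.3 Algebraic geometry

We need three standard facts.

**(F1)** The critical values of a morphism from a smooth variety to $\mathbb C^k$, both defined over $\mathbb Q$, lie in a proper subvariety defined over $\mathbb Q$. So the differential is surjective at every point whose image has algebraically independent coordinates.

**(F2)** The image of a monomial homomorphism $(\mathbb C^*)^a\to(\mathbb C^*)^b$ is closed.

**(F3)** A bounded holomorphic function on a connected smooth complex algebraic variety is constant.

Fact (F3) is Liouville's theorem. It follows by extending the function to a smooth compactification.

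## 3 Splitting a vertex without a loop

Let $(G,g)$ be a labelled graph, let $v\in L$ and let $\gamma\in\mathbb R$. Call an edge $vw$ *near* if $w\in O$ and $g(w)=\gamma$. The *split at $(v,\gamma)$* is the labelled graph $(G',g')$ obtained as follows.

- Add a vertex $v'$ and replace each near edge $vw$ by $v'w$.
- Add loops at $v$ and $v'$.
- Give $v$ the label $\gamma$, and give $v'$ a label not used elsewhere.

There need not be any near edges. Splitting preserves $|A|$ and the property of being loop-bipartite. It is an analogue for labelled graphs of one step in the degenerations to caterpillar trees used in [2].

**Lemma 4.** *Suppose that $t'$ extends $g'$ and that $M(G',t')$ has independent rows. Let $t$ agree with $t'$ on $V-v$. Then $M(G,t)$ has independent rows for all but at most $|A|$ values of $t_v$.*

*Proof.* Put $t_v=\gamma+\varepsilon$ with $\varepsilon\ne0$. Replace the variable $\alpha_v$ by a new variable $a_{v'}$ through

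$$\alpha_v=-t_va_v+\varepsilon(a_v-a_{v'}).$$

The form of a near edge $vw$ becomes $\varepsilon(a_w-a_{v'})$. After division by $\varepsilon$, this is a fixed nonzero multiple of the form of $v'w$ in $G'$. Every other form tends to the corresponding form of $G'$ as $\varepsilon\to0$. Hence the rows are independent for small $\varepsilon\neq0$. Some maximal minor of $M(G,t)$ is therefore a nonzero polynomial in $t_v$, and its degree is at most $|A|$. □

**Lemma 5.** *If $(G,g)$ is independent, $G$ is loop-bipartite and $L\ne\emptyset$, then some split of $(G,g)$ is independent.*

*Proof.* Introduce variables $\tau_v$ by $\alpha_v=\tau_v-t_va_v$ for $v\in I$ and $\alpha_v=-\tau_v-t_va_v$ for $v\in J$. Put $\tau_v=0$ for $v\in O$. Then

$$\frac{m_e}{\ell_e}=a_j-a_i+\frac{\tau_i-\tau_j}{\ell_e}\qquad(e=ij\in A).$$

Let $N(G,t)$ be the matrix of these forms. Choose an $|A|\times|A|$ minor $D(t)$ which is not identically zero, and fix real values $(t_v)_{v\in L}$ which are algebraically independent over the field generated by the labels.

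Suppose that $D$ omits the column $\tau_v$ for some $v\in L$. The split at $(v,t_v)$ has no near edges. Its matrix is obtained from $N(G,t)$ by deleting that column and adding a zero column, so this split is independent.

Otherwise, Laplace expansion along the $\tau$-columns gives

$$D=\sum_F \frac{n_F}{\prod_{e\in F}\ell_e},\tag{3}$$

with integers $n_F$. Here $F$ ranges over the sets of $|L|$ edges whose forms $\tau_i-\tau_j$ are linearly independent. Each such $F$ contains an edge between $L$ and $O$, since the forms of all other edges vanish at $\tau=(1,\dots,1)$.

Let $t(s)$ be obtained by adding $s$ to every coordinate indexed by $L$. By (3), the rational function $D(t(s))$ tends to zero as $s\to\infty$. It is nonzero at $s=0$, so it has a pole $s_0$. This pole has the form $s_0=\gamma-t_v$ with $v\in L$ and $\gamma\in g(O)$. By the choice of $t$, the only $\ell_e$ which vanish at $t(s_0)$ belong to the near edges for $(v,\gamma)$.

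Multiply the column $\tau_v$ of $N(G,t(s))$ by $s-s_0$, and let $s\to s_0$. All entries have finite limits. The limit has independent rows, because $(s-s_0)D(t(s))$ does not tend to zero.

The limiting column has entry $1$ on the near edges and $0$ elsewhere. Since $v$ is a source or a sink, this is, up to sign, the column $a_{v'}$ of the split at $(v,\gamma)$. Subtracting the column $a_{v'}$ from the old column $a_v$ gives the new column $a_v$. Thus the limit is column equivalent to the matrix $N$ of the split, and the split is independent. □

**Proposition 6.** *Let $G$ be loop-bipartite and let $g:O\to\mathbb R$ be injective. Then $(G,g)$ is independent if and only if $G$ has an ordered colouring whose split graph is a forest. Consequently $r(G)=|O|+\rho(G,g)$.*

*Proof.* By Lemmas 4 and 5, $(G,g)$ is independent if and only if some sequence of splits ends in a graph with $L=\emptyset$ whose non-loop edges form a forest.

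Given such a sequence, order $L$ by the time of splitting and colour each vertex of $V$ by its final label. A primed vertex is never adjacent to a vertex without a loop. So, when $v$ is split, its near edges are precisely its edges to earlier vertices of the same colour. The final forest is therefore the split graph of this ordered colouring.

Conversely, given an ordered colouring, represent its colours by distinct real numbers consistently with $g$. Split the vertices of $L$ in order, giving the primed vertices labels which are not colours. This produces the split graph.

The condition does not involve the values of $g$. Applying it to all subsets of $A$, with the loops retained, shows that $\rho(G,g)$ is the same for all injective $g$. For generic $g$, equation (2) gives the last assertion. □

## 4 Substituting matrices for coordinates

Throughout this section $(G,g)$ is a loop-bipartite labelled graph with rational labels. We write $\rho=\rho(G,g)$ and $M(t)=M_0+\sum_{v\in L}t_vM_v$.

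**Theorem 7.** *Let $T_v$, $v\in L$, be complex $k\times k$ matrices such that $T_iT_j=T_jT_i$ for all $i\in I$ and $j\in J$. Then*

$$\operatorname{rank}\Big(M_0\otimes1+\sum_{v\in L}M_v\otimes T_v\Big)\le k\rho .$$

We shall prove that a Schur complement, expanded in partially commuting variables, vanishes degree by degree. At each step the obstruction comes from a holomorphic function on an ordinary, commutative fibre of the completability function. We show that this function is bounded, and hence constant. Working in nilpotent noncommutative neighbourhoods of a variety is in the spirit of Kapranov [13]. Our use of generic measurements is similar to Connelly's [6].

### 4.1 The completability function over a local algebra

We may assume that $A\neq\emptyset$. Let $Y=(\mathbb C^*)^V\times\mathbb C^L$, with points $y=(u,t)$, and define $f:Y\to\mathbb C^A$ by

$$f_e(u,t)=u_i\,(t_i-t_j)\,u_j^{-1}\qquad(e=ij).\tag{4}$$

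As before, $t_v$ is the constant $g(v)$ for $v\in O$. When $O=\emptyset$, these are entries of a rectangular matrix of rank two. At a looped vertex, (4) replaces the rotation of $p_v$ by a scaling which has the same linearization. This allows the coordinate $t_v$ of such a vertex, which may be both a head and a tail, to remain a scalar.

By a *local algebra* we mean a finite-dimensional associative algebra $R=\mathbb C\oplus\mathfrak m$, where $\mathfrak m$ is a nilpotent ideal. The *residue* of an element is its image in $\mathbb C$. Let $Y(R)$ be the set of points of $R^V\times R^L$ with residue in $Y$. It is open in a complex vector space, and (4), with the factors in the order shown, defines a holomorphic map $f:Y(R)\to R^A$.

At a point $(u,t)\in Y(R)$, change the tangent coordinates $(\dot u,\dot t)$ to

$$a_v=-u_v^{-1}\dot u_v\ \ (v\in V),\qquad \alpha_i=\dot t_i-a_it_i\ \ (i\in I),\qquad \alpha_j=-\dot t_j-t_ja_j\ \ (j\in J).$$

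This change is invertible and preserves the set of vectors with entries in $\mathfrak m$. Differentiating (4) gives

$$df_e=u_i\,(\alpha_i+\alpha_j+t_ia_j+a_it_j)\,u_j^{-1},\tag{5}$$

where again $\alpha_v=-t_va_v$ for $v\in O$. Thus, up to invertible changes of coordinates, $df$ is the matrix $M(t)$ in which $t_i$ acts by left multiplication for $i\in I$, and $t_j$ acts by right multiplication for $j\in J$. Left multiplications commute with right multiplications.

The next lemma is the implicit function theorem in the form we need.

**Lemma 8.** *Suppose that $\mathfrak m^{d+1}=0$. Let $\phi:\mathfrak m^{\oplus a}\to\mathfrak m^{\oplus b}$ be given by polynomials in noncommuting variables, with complex coefficients and no constant terms. Suppose that its linear part $\Lambda$ has a right inverse $\Lambda^+$. Then $\phi(\xi)=\eta$ has a solution which depends polynomially on $\eta$, $\Lambda^+$ and the coefficients of $\phi$. If $\Lambda$ is invertible, the solution is unique.*

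*Proof.* If $\delta$ has entries in $\mathfrak m^s$, with $s\geq1$, then

$$\phi(\xi+\delta)\equiv\phi(\xi)+\Lambda\delta\pmod{\mathfrak m^{s+1}}.$$

Starting from zero, $d$ iterations of $\xi\mapsto\xi+\Lambda^+(\eta-\phi(\xi))$ therefore give a solution. If $\Lambda$ is invertible, the same congruence shows that the difference of two solutions has entries in every power of $\mathfrak m$. □

### 4.2 Bounded lifts

Fix $y^0=(u^0,t^0)\in Y$ with algebraically independent coordinates. Choose a set $B\subseteq A$ indexing $\rho$ independent rows of $M(t^0)$, and put $x=f(y^0)$. A subscript $B$ denotes restriction to these coordinates or rows.

By (5), $f_B$ is dominant, so the coordinates of $x_B$ are algebraically independent. By (F1), $df_B$ is surjective at every point of $f_B^{-1}(x_B)$. Let $\mathcal F$ be the connected component of this fibre which contains $y^0$. It is a smooth algebraic variety.

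Since $df$ has rank at most $\rho$ everywhere on $Y$, each $df_e$ vanishes on the tangent spaces of $\mathcal F$. Hence $f=x$ on $\mathcal F$. Every $x_e$ is nonzero, so no $\ell_e$ vanishes on $\mathcal F$.

Now fix a local algebra $R$ and a vector $\hat x\in R^B$ with residue $x_B$. A *lift* of $y\in\mathcal F$ is a point $\hat y\in Y(R)$ with residue $y$ and $f_B(\hat y)=\hat x$.

**Lemma 9.** *Every sequence $y^\nu$ in $\mathcal F$ has a subsequence with lifts $\hat y^\nu$ for which $f(\hat y^\nu)$ is bounded in $R^A$.*

*Proof.* We choose coordinates adapted to the sequence, show that the linear part of $f_B$ in these coordinates has a surjective limit, and then apply Lemma 8.

*Choice of coordinates.* Add an index $0$ to $A$, with $\ell_0=1$, and write $\ell_e^\nu=\ell_e(t^\nu)$. Pass to a subsequence along which every ratio $\ell^\nu_h/\ell^\nu_e$ converges in $\mathbb C\cup\{\infty\}$. Write $h\le e$ if the limit is finite, and $h\sim e$ if it is finite and nonzero. Then $\le$ is a total preorder whose equivalence relation is $\sim$.

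List $A\cup\{0\}$ in nondecreasing order, with $0$ first in its class. Select greedily a set $H$ indexing a basis for the span of the affine functions $\ell_e$. The functions listed before $\ell_0$ tend to zero along the sequence, so they do not span the constant $1$. Thus $0\in H$, and the functions indexed by $H'=H-0$ have independent linear parts. By the greedy choice, there are rational numbers $q_{eh}$ with

$$\ell_e=\sum_{h\in H}q_{eh}\ell_h,\qquad q_{eh}=0\text{ unless }h\le e.\tag{6}$$

The numbers $\lambda^\nu_{eh}=q_{eh}\ell_h^\nu/\ell_e^\nu$ have finite limits $\lambda_{eh}$, which are zero unless $h\sim e$.

Given elements $z_v\in\mathfrak m$ for $v\in V$ and $w_h\in\mathfrak m$ for $h\in H'$, we can choose $\hat y=(\hat u,\hat t)$ with residue $y^\nu$ such that

$$\hat u_v=u^\nu_v(1+z_v),\qquad \ell_h(\hat t)=\ell_h^\nu(1+w_h).$$

Since $f(y^\nu)=x$, equations (4) and (6) give

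$$\frac{f_e(\hat y)}{x_e}=(1+z_i)\Big(1+\sum_{h\in H'}\lambda^\nu_{eh}w_h\Big)(1+z_j)^{-1}.\tag{7}$$

As $\mathfrak m$ is nilpotent, the right side is a polynomial in $(z,w)$, and its coefficients are bounded in $\nu$. For $e\in B$, its linear parts form a matrix $\Lambda^\nu$. These matrices converge to the matrix $\Lambda$ of the forms

$$z_i-z_j+\sum_{h\in H'}\lambda_{eh}w_h\qquad(e=ij\in B).$$

*The limit is surjective.* Choose a representative of each $\sim$-class, using $0$ for its own class, and let $\bar e$ be the representative of the class of $e$. Put $\ell_e^*=\lim\ell^\nu_e/\ell^\nu_{\bar e}\neq0$. From (6),

$$\ell^*_e=\sum_{h\in H,\ h\sim e}q_{eh}\ell^*_h.\tag{8}$$

We also have $x_e/\ell_e^*=\lim u_i^\nu(u_j^\nu)^{-1}\ell^\nu_{\bar e}$. Hence the vector $(x_e/\ell_e^*)_{e\in A}\in(\mathbb C^*)^A$ lies in the closure of the image of the monomial homomorphism

$$(u,\mu)\mapsto(u_iu_j^{-1}\mu_{\bar e})_{e=ij\in A},$$

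where there is one variable $\mu_{\bar e}$ for each class and $\mu_0=1$. By (F2), this vector is the image of some $(u^*,\mu)$. Put $s_h^*=\mu_{\bar h}\ell_h^*$ for $h\in H'$. By (8), $x=f^*(u^*,s^*)$, where

$$f^*_e(u,s)=u_iu_j^{-1}\sum_{h\in H,\ h\sim e}q_{eh}s_h,\qquad s_0=1.$$

The map $f^*_B:(\mathbb C^*)^V\times(\mathbb C^*)^{H'}\to\mathbb C^B$ is defined over $\mathbb Q$, and it takes the algebraically independent value $x_B$ at $(u^*,s^*)$. By (F1), its differential there is surjective. At this point,

$$\frac{df_e^*}{f_e^*}=\frac{du_i}{u_i}-\frac{du_j}{u_j}+\sum_{h\in H',\ h\sim e}\frac{q_{eh}\ell_h^*}{\ell_e^*}\,\frac{ds_h}{s_h}.$$

For $e\in B$ these coefficients are the entries of $\Lambda$. Thus $\Lambda$ is surjective.

*Construction of the lifts.* For all large $\nu$, the matrices $\Lambda^\nu$ have uniformly bounded right inverses. Apply Lemma 8 to the right sides of (7) for $e\in B$, with their constant terms removed, and to $\eta_e=\hat x_e/x_e-1$. We obtain bounded $(z^\nu,w^\nu)$ for which the corresponding points $\hat y^\nu$ are lifts. Equation (7) now bounds $f_e(\hat y^\nu)$ for every $e\in A$. □

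### 4.3 Proof of Theorem 7

Let $K$ be any set of $\rho$ columns for which the minor of $M(t)$ with rows $B$ and columns $K$ is not identically zero. Write

$$M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},$$

where $M_{11}$ has rows $B$ and columns $K$. Let $X_v$, $v\in L$, be indeterminates subject only to $X_iX_j=X_jX_i$ for $i\in I$ and $j\in J$. Substitute $t_v+X_v$ for $t_v$, and expand the Schur complement

$$Z_K=M_{22}-M_{21}M_{11}^{-1}M_{12}$$

as a formal power series in the $X_v$. Its coefficients are rational functions of $t$ over $\mathbb Q$, regular wherever $\det M_{11}(t)\ne0$. We prove the following by induction on $d\geq1$.

> $(S_d)$ For every $K$, all coefficients of $Z_K$ of degree less than $d$ vanish identically.

Statement $(S_1)$ holds because $M(t)$ has generic rank $\rho$. Assume $(S_d)$. Let $R$ be the complex algebra generated by the $X_v$, with the above relations and with all words of length $d+1$ set equal to zero. It is a local algebra with $\mathfrak m^{d+1}=0$. Put

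$$\hat y^0=(u^0,t^0+X),\qquad \hat x=f_B(\hat y^0),$$

and define lifts with respect to this $\hat x$.

We shall use the following observation twice. Let $\hat t\in R^L$ have residue $t$, with $\det M_{11}(t)\neq0$, and let $M(\hat t)$ act as in (5). Then $M_{11}(\hat t)$ is invertible. A vector $\xi\in\ker M_B(\hat t)$ is determined by its part $\xi_2$ outside $K$, which is arbitrary, and

$$M_{A\setminus B}(\hat t)\,\xi=Z_K\,\xi_2.\tag{9}$$

In (9), $X_v$ acts as multiplication by $\hat t_v-t_v$, on the left for $v\in I$ and on the right for $v\in J$.

*Step 1: all lifts of a point have the same image under $f$.* Let $y\in\mathcal F$. Since $df_B$ is surjective at $y$, there is a coordinate projection $\pi$ such that $(f_B,\pi)$ has invertible differential at $y$. Apply Lemma 8 to the map

$$\delta\mapsto\big(f_B(y+\delta)-x_B,\ \pi\delta\big),$$

where $\delta$ has entries in $\mathfrak m$. It shows that the lifts of $y$ are parametrized polynomially by $\pi\delta$, which ranges over a vector space.

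Every derivative of this parametrization has entries in $\mathfrak m$ and lies in $\ker df_B$. Choose $K$ with $\det M_{11}\ne0$ at $y$, which is possible by (5). By $(S_d)$, the right side of (9) for such a derivative has entries in $\mathfrak m^{d+1}=0$. So $f$ is constant on the lifts of $y$. Denote its value by $\Phi(y)$.

*Step 2: $\Phi$ is constant.* The same projection $\pi$ works in a neighbourhood of $y$, and the lift with $\pi\delta=0$ depends holomorphically on $y$, by Lemma 8. Thus $\Phi:\mathcal F\to R^A$ is holomorphic. By Lemma 9 there is no sequence with $\|\Phi(y^\nu)\|\to\infty$. Hence $\Phi$ is bounded, and it is constant by (F3).

*Step 3: the terms of degree $d$ vanish.* The map $f_B:Y(R)\to R^B$ is a submersion at $\hat y^0$. Near $\hat y^0$, its fibre over $\hat x$ is therefore a manifold with tangent space $\ker df_B$, and it consists of lifts of points of $\mathcal F$. By Steps 1 and 2, $f$ is constant on this manifold. Hence $df$ vanishes on $\ker df_B$ at $\hat y^0$.

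For every $K$ we have $\det M_{11}(t^0)\ne0$. By (5) and (9), $Z_K\xi_2=0$ at $t^0$ for every $\xi_2$. Take $\xi_2$ with one entry equal to $1\in R$ and all others zero. A monomial $X_{i_1}\cdots X_{i_a}X_{j_1}\cdots X_{j_b}$, with $i_1,\dots,i_a\in I$ and $j_1,\dots,j_b\in J$, sends $1$ to

$$X_{i_1}\cdots X_{i_a}X_{j_b}\cdots X_{j_1}.$$

For $a+b\le d$, these elements form a basis of $R$. So every coefficient of $Z_K$ of degree at most $d$ vanishes at $t^0$. Since $t^0$ has algebraically independent coordinates, these coefficients vanish identically. This proves $(S_{d+1})$.

It follows that $Z_K=0$. Given the matrices $T_v$ of the theorem, substitute

$$t_v^0\,1+\varepsilon(T_v-t_v^0\,1)$$

for $t_v$ in $M$. For small $\varepsilon$, the block $M_{11}$ is invertible and the Schur complement is an analytic function of $\varepsilon$ with zero Taylor series. The resulting matrix thus has rank $k\rho$. Its minors of order $k\rho+1$ are polynomials in $\varepsilon$, so they also vanish at $\varepsilon=1$. □

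## 5 The algorithm

**Corollary 10.** *For a loop-bipartite labelled graph $(G,g)$ with rational labels, $\rho(G,g)$ can be computed in deterministic polynomial time.*

*Proof.* Scalar substitutions show that the pc-rank of $M(t)$ is at least $\rho(G,g)$. Every tensor substitution satisfies the hypothesis of Theorem 7, so the pc-rank is at most $\rho(G,g)$. Now apply Theorem 3. □

*Proof of Theorems 1 and 2.* Label the looped vertices by $1,\dots,|O|$. Proposition 6 gives the characterization in Theorem 2, and together with Corollary 10 it computes $r(G)$. Adding non-loop edges greedily, we find a c-independent spanning subgraph with $r(G)$ edges which contains all the loops. It suffices to treat this subgraph, so assume that $G$ is c-independent. Then $|A|\le2n-1$.

We next find a sequence of independent splits. By Lemmas 4 and 5 and induction on $|L|$, independence of a loop-bipartite labelled graph depends only on the graph and on which labels are equal. It is therefore enough to test the splits at $(v,\gamma)$ in which $\gamma$ is an existing label or the least unused positive integer. We label $v'$ by the least positive integer which is then unused.

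There are $O(n^2)$ candidates at each step. One of them is independent by Lemma 5, and Corollary 10 identifies it. No graph in the process has more than $2n$ vertices, so all labels lie in $\{1,\dots,2n\}$. After $|L|$ steps we reach a forest, and the proof of Proposition 6 gives the ordered colouring.

Finally we undo the splits. The last matrix has independent rows at its own labels. At each step, Lemma 4 shows that some $t_v\in\{1,\dots,2n\}$ preserves row independence when the other coordinates are kept fixed. We find such a value by Gaussian elimination. By (2), the resulting realization has rank $r(G)$. □

### 5.1 Obstructions to c-independence

The concluding section of [11] seeks to explain c-dependence by counts over covers of the edge set. For loop-bipartite graphs, a count over subspaces always suffices.

**Corollary 11.** *Let $G$ be loop-bipartite. Fix distinct rational values of $t$ on $O$ and algebraically independent real values on $J$. Then $G$ is c-dependent if and only if there are real subspaces $S\subseteq\mathbb R^A$ and $U$, with $\dim U<\dim S$, such that $M(t)^\top S\subseteq U$ for every choice of $t$ on $I$.*

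*Proof.* Regard $M(t)$ as a linear matrix in the variables indexed by $I$. Its noncommutative rank is the maximum, over all $k$ and all substitutions by $k\times k$ matrices, of the resulting rank divided by $k$. By Theorem 7, with scalar $T_j$ for $j\in J$, this equals its generic rank, which is $r(G)-|O|$ by Proposition 6. The min-max formula for noncommutative rank [7, 9] states that it also equals $|A|-\max(\dim S-\dim U)$, over all pairs with $M(t)^\top S\subseteq U$ for every choice of the variables. □

### 5.2 The rectangular and Hermitian models

The pattern of a partially filled $m\times m'$ matrix, with $m,m'\ge2$, is a bipartite graph $G$. It is locally completable in the rank two rectangular model when $r(G)=2(m+m')-4$; see [11, 15].

For an arbitrary graph $G$, let $G^\times$ be the bipartite graph on two copies $V$ and $\bar V$ of its vertex set. It has edges $v\bar w$ and $w\bar v$ for each non-loop edge $vw$ of $G$, and an edge $v\bar v$ for each loop.

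**Corollary 12.** *For every pattern of known entries, generic local completability in rank two is decidable in deterministic polynomial time, both for rectangular matrices and for complex Hermitian positive semidefinite matrices.*

*Proof.* The rectangular case is Theorem 1 with $O=\emptyset$.

In the Hermitian case, with $n\ge2$, the entries are $p_v^\top\bar p_w$ for vectors $p_v\in\mathbb C^2$. A known entry also determines its conjugate in the transposed position. In the coordinates $(p,\bar p)$, the complexified Jacobian of the known entries is $C(G^\times,(p,\bar p))$. A polynomial which vanishes at all points $(p,\bar p)$ is zero, so the generic rank of this Jacobian is $r(G^\times)$. The Hermitian positive semidefinite matrices of rank two form a real manifold of dimension $4n-4$. By the constant rank theorem, a generic one is locally determined exactly when $r(G^\times)=4n-4$. □

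## 6 Concluding Remarks

The real symmetric problem remains open for graphs with an odd cycle which avoids all looped vertices. Every orientation of such a cycle has a vertex which is both a head and a tail. Its coordinate then acts on both sides in (5), and the induction in Section 4.3 does not start.

The hypothesis is also needed in Theorem 2. The graph $K_4$ with one loop is c-independent [11, Section 5.2]. A split graph of it has seven vertices and six edges, so it can be a forest only if it is connected. If no primed vertex is isolated, then all four vertices have the same colour. But then the last vertex in the order is isolated.

Theorem 1 does give efficiently testable necessary conditions for arbitrary graphs. Choose any partition of $L$ into two parts, and subdivide each edge inside a part by a new looped vertex. This operation preserves c-independence ([12]; see also [8, Lemma 2.1]), and the resulting graph is loop-bipartite. It would be interesting to know whether these tests can be combined into an algorithm for all graphs.
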